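# A Square-root Barrier for Undamped Successive Linear Programming on Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a convex polyhedral function of a smooth map whose values carry an error of size at most $\varepsilon$ and whose Jacobian is exact. The known guarantee for noise-tolerant successive linear programming is a criticality of order $\sqrt\varepsilon$, where the square root stems from a relaxed acceptance test. We show that no acceptance test and no radius rule removes it, as long as each step achieves a fixed fraction of the best model decrease available at its own length. For every such fraction we construct a planar problem on which none of these steps enters a disc of radius of order $\sqrt\varepsilon$ around the unique critical point. The noise is adversarial, but it leaves all objective values exact. The example exists for every outer function that is not a function of a single linear form. For the remaining outer functions, and in one variable, such steps attain the order $\varepsilon$.

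Damped steps pass the barrier. On our example, reaching a criticality $\delta$ between $\varepsilon$ and a small multiple of $\sqrt\varepsilon$ requires a radius of order at least $\varepsilon/\delta$ and a damping factor of order at most $\delta^2/\varepsilon$. Both orders are sharp. A second construction extends the bound on the radius to all randomized algorithms that see the linearized model only on an $\ell^\infty$ trust region, unless their number of iterates is exponential in the dimension.

## 1 Introduction

Exact penalty methods, minimax problems and $\ell^1$ or $\ell^\infty$ fitting lead to the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=\omega(F(x)),\tag{P}$$

where $\omega:\mathbb R^p\to\mathbb R$ is convex and polyhedral and $F:\mathbb R^n\to\mathbb R^p$ is smooth. Successive linear programming (SLP) linearizes $F$ and minimizes the resulting model over a trust region [3, 4]. Related methods add a quadratic term to the model [6, 12, 14]. We ask how close these methods can get to a critical point when $F$ is evaluated inexactly.

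**Noisy functions.** The available data are maps $\tilde F$ and $\tilde F'$ with

$$\|\tilde F(x)-F(x)\|\le\varepsilon\quad\text{and}\quad\|\tilde F'(x)-F'(x)\|\le\varepsilon'\qquad\text{for all }x.$$

For smooth objectives, Sun and Nocedal [18] make the trust-region method tolerate such errors by adding a constant $\vartheta$ to the actual and the predicted reduction. Hansknecht, Kirches and Manns [13] transfer this device to SLP. Their Theorem 3.14 asserts that a critical region is visited, and for $\varepsilon'=0$ and the smallest permitted $\vartheta$ its level is of order $\sqrt\varepsilon$. Later work treats equality constraints [19], inequality constraints [15] and general Lipschitz functions [2]. The square root of the value noise appears again in [15, Theorem 3.8].

On the negative side, a relaxed trust-region method is tested numerically against adversarial noise in [5], and lower bounds for smooth problems with biased derivatives are proved in [17]. We know of no lower bound for (P) that holds for all radius and acceptance rules.

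For a smooth objective with exact gradients, the square root is only the price of the acceptance test, since a gradient method with a fixed step size never reads a function value. One may therefore hope to remove it from [13] by a better choice of $\vartheta$, a nonmonotone test or another radius update.

**Contribution.** We show that changes of this kind do not suffice for undamped steps. In (P), the values of $F$ determine where the kinks of the model lie, so value noise changes the steps themselves. We call a step *efficient* if it achieves a fixed fraction of the best model decrease available at its own length. Full LP steps of any radius and prox-linear steps with any parameter are efficient. The following results assume exact Jacobians and small $\varepsilon$.

1. Let $n\ge2$ and let $\omega$ not be a function of a single linear form. For each fraction there is one problem, independent of $\varepsilon$, and an admissible noise such that efficient steps starting outside a region of width of order $\sqrt\varepsilon$ never reach a criticality below order $\sqrt\varepsilon$ (Theorem 3.6). The steps may be selected with full knowledge of $F$.
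2. This order is attained by efficient steps. If $n=1$ or $\omega$ is a function of one linear form, they attain the order $\varepsilon$ (Corollary 4.2).
3. If efficient steps may be damped, reaching a level $\delta\in[\varepsilon,c\sqrt\varepsilon]$ on the same problem requires a step of length $\gtrsim\varepsilon/\delta$ that is damped by a factor $\lesssim\delta^2/\varepsilon$ (Theorem 4.3). Both orders are sharp.
4. For the same outer functions and $\delta\le c\sqrt\varepsilon$, any algorithm that sees the model only on $\ell^\infty$-balls of radius at most $c\varepsilon/\delta$ needs exponentially many iterates in $n$, in the worst case, to reach the level $\delta$ (Theorem 4.5).

The lower bounds are the new part. The matching upper bound uses the damped linearization method of Vladarean et al. [20], and its proof is a deterministic version of the perturbed descent estimate of Chayti and Fakhouri [7, Lemma 6]. Spirals are a classical source of counterexamples for descent methods [1], and other pathologies of subgradient dynamics are constructed in [10, 16]. Our second construction builds on the idea of showing the same slope at every query, which is used for smooth problems in [8].

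**Structure of the Remainder.** Section 2 defines the class of algorithms. Section 3 constructs the example and proves the barrier. Section 4 determines what is needed to pass it, and Section 5 lists open questions. Routine proofs and estimates are in the appendices.

## 2 A Class of Successive Linear Programming Algorithms

Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_{\rm LP}$ the norm of the LP trust region. Fix $\gamma\ge1$ with $\gamma^{-1}\|d\|_{\rm LP}\le\|d\|\le\gamma\|d\|_{\rm LP}$ for all $d$. With $\tilde\phi:=\omega\circ\tilde F$, the exact model, the noisy model and the predicted decrease are

$$\ell_x(d):=\omega(F(x)+F'(x)d),\qquad \tilde\ell_x(d):=\omega(\tilde F(x)+\tilde F'(x)d),\qquad \operatorname{pred}_x(d):=\tilde\phi(x)-\tilde\ell_x(d).$$

As in [4, 13], criticality is measured by

$$\Psi_x(\Delta):=\phi(x)-\min_{\|d\|_{\rm LP}\le\Delta}\ell_x(d)\quad\text{and}\quad\tilde\Psi_x(\Delta):=\max_{\|d\|_{\rm LP}\le\Delta}\operatorname{pred}_x(d).$$

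The noisy and the exact critical region are

$$C(\delta):=\{x\mid\tilde\Psi_x(1)\le\delta\}\quad\text{and}\quad C_0(\delta):=\{x\mid\Psi_x(1)\le\delta\}.$$

Our lower bounds exclude the union of these sets, and our upper bounds reach their intersection. By convexity of the models, for $t\in[0,1]$,

$$\operatorname{pred}_x(td)\ge t\operatorname{pred}_x(d),\qquad\tilde\Psi_x(t\Delta)\ge t\tilde\Psi_x(\Delta),\qquad\Psi_x(t\Delta)\ge t\Psi_x(\Delta).\tag{1}$$

**Algorithm.** The method of [13] has parameters $\eta,\tau\in(0,1)$ and uses two radii, $\Delta_k$ and $\Delta_k^{\rm LP}\le\Delta^{\rm LP}_{\max}$. Its quadratic model is $\tilde q_k(d):=\tilde\ell_{x_k}(d)+\frac12\langle d,B_kd\rangle$. One iteration proceeds as follows.

1. Compute a minimizer $d_k^{\rm LP}$ of $\tilde\ell_{x_k}$ subject to $\|d\|_{\rm LP}\le\Delta_k^{\rm LP}$.
2. Starting from $\alpha_k=\min\{1,\Delta_k/\|d_k^{\rm LP}\|\}$, multiply $\alpha_k$ by $\tau$ until $\tilde\phi(x_k)-\tilde q_k(\alpha_kd_k^{\rm LP})\ge\eta\operatorname{pred}_{x_k}(\alpha_kd_k^{\rm LP})$.
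3. Choose $d_k$ with $\|d_k\|\le\Delta_k$ and $\tilde q_k(d_k)\le\tilde q_k(\alpha_kd_k^{\rm LP})$.
4. Accept or reject $d_k$ by the stabilized ratio test, and update both radii.

We want a result that does not depend on the fourth step, so we only constrain the displacements.

**Definition 2.1.** Let $\mu\in(0,1]$ and $\beta\ge0$. A step $d$ is *$(\mu,\beta)$-efficient* at $x$ if

$$\operatorname{pred}_x(d)\ \ge\ \mu\,\tilde\Psi_x(\|d\|_{\rm LP})-\beta\min\{1,\|d\|^2\}.\tag{2}$$

A sequence $\{x_k\}$ is a *$(\mu,\beta)$-efficient run* if $x_{k+1}-x_k$ is $(\mu,\beta)$-efficient at $x_k$ for all $k$.

The zero step is efficient, so arbitrary rejections are included. For a smooth objective and $\beta=0$, (2) is the usual angle condition between the step and the negative gradient. The term with $\beta$ leaves room for indefinite quadratic models.

**Lemma 2.2.** *The following steps are efficient.*

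*(a) A minimizer of $\tilde\ell_x$ over a ball of any radius in a norm $|\cdot|$ with $c_1\|\cdot\|_{\rm LP}\le|\cdot|\le c_2\|\cdot\|_{\rm LP}$. Here $\mu=c_1/c_2$ and $\beta=0$.*

*(b) The minimizer of $\tilde\ell_x(d)+\frac12\langle d,Bd\rangle$, where $0\prec\beta_0I\preceq B\preceq\beta_1I$. Here $\mu=\gamma^{-2}\sqrt{\beta_0/\beta_1}$ and $\beta=0$.*

*(c) A global minimizer of $\tilde\ell_x(d)+\frac12\langle d,Bd\rangle$ subject to $\|d\|_{\rm LP}\le\Delta$, where $\Delta\le\Delta^{\rm LP}_{\max}$ and $\|B\|\le\beta_1$.*

*(d) The step $d_k$ of the algorithm above, if $\|B_k\|\le\beta_1$ and, for some $\Gamma\ge1$,*

$$\|d_k\|_{\rm LP}\le\Gamma\Delta_k^{\rm LP}\quad\text{and}\quad\max\{\alpha_k,\ \|d_k\|_{\rm LP}/\Delta_k^{\rm LP}\}\ge1/\Gamma.$$

*In (c) and (d), $\mu$ and $\beta$ depend only on $\beta_1,\gamma,\eta,\Gamma,\Delta^{\rm LP}_{\max}$, and $\beta=0$ if $\beta_1=0$.*

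*Proof.* See Appendix A. ∎

The hypothesis of (d) holds whenever the LP radius stays comparable to the step length. It also holds if $B_k=0$ and the two radii stay comparable.

## 3 Analysis of Efficient Steps

We first reduce $\omega$ to a maximum of two numbers in Section 3.1. Section 3.2 defines the example and bounds its criticality measure. Section 3.3 estimates the model decrease, and Section 3.4 combines these results.

### 3.1 Standing Assumptions and Kinks

**Assumption 1.** The function $\omega$ is convex and polyhedral, with Lipschitz constant $L^\omega$.

**Assumption 2.** The maps $F$ and $F'$ are Lipschitz continuous with constants $L^F$ and $L^{F'}$.

**Assumption 3.** The objective $\phi$ is bounded below.

In [13], $F$ is also twice continuously differentiable. Remark 3.7 covers this requirement.

We call $\omega$ a *ridge function* if $\omega(z)$ depends only on $\langle u,z\rangle$ for some fixed $u\in\mathbb R^p$. The penalty functions $z_1+\nu|z_2|$ and $z_1+\nu\max\{z_2,0\}$ with $\nu>0$ are not ridge functions. Neither are the maximum and the $\ell^1$- and $\ell^\infty$-norms for $p\ge2$. For $y\in\mathbb R^2$, we write $\max y$ for its larger entry.

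**Lemma 3.1.** *If $\omega$ satisfies Assumption 1 and is not a ridge function, there are $\bar z\in\mathbb R^p$, $V\in\mathbb R^{p\times2}$, $R\in(0,1]$ and $\Lambda\ge1$ such that $\hat\omega(y):=\omega(\bar z+Vy)-\omega(\bar z)$ satisfies*

$$\max y\le\hat\omega(y)\le\Lambda\|y\|_\infty\ \text{ for all }y,\qquad\hat\omega(y)=\max y\ \text{ if }\|y\|_\infty\le R.\tag{3}$$

*Proof.* See Appendix A. ∎

In the rest of this section, $\omega$ is not a ridge function and $n\ge2$. We set

$$\hat\varepsilon:=\varepsilon\big/\max\{\|Vy\|\mid\|y\|_\infty\le1\}.$$

A perturbation of $y$ by at most $\hat\varepsilon$ per entry then changes $\bar z+Vy$ by at most $\varepsilon$. We assume $0<\hat\varepsilon\le R/4$.

### 3.2 A Spiral Example and its Criticality Measure

Let $P$ be the orthogonal projection onto the first two coordinates. Let $r=r(x):=\|Px\|$ and $\theta$ be the polar coordinates of $Px$, with unit vectors $e_r$ and $e_\theta$. For a parameter $K\ge128\Lambda$, define

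$$\sigma:=\theta-K\log r,\qquad a(r):=\frac{r^2}{1+r},\qquad b(r):=\frac r{1+r},\qquad W_\pm(\sigma):=4+\tfrac12\sin2\sigma\mp2\cos\sigma.$$

The example is

$$F:=\bar z+VG,\qquad G:=(G_+,G_-),\qquad G_\pm(x):=a(r)W_\pm(\sigma),\tag{4}$$

with $G=0$ where $r=0$. It satisfies Assumption 2 (Appendix B). We have

$$1\le W_\pm\le7,\qquad|W_\pm'|\le3,\qquad|W_+-W_-|\le4.$$

In particular, $\phi\ge\omega(\bar z)+a(r)$, so Assumption 3 holds.

With $\lambda:=(2+r)/(1+r)\in[1,2]$, we have $a'=\lambda b$ and

$$\nabla G_\pm=b\,\big[(\lambda W_\pm-KW_\pm')\,e_r+W_\pm'\,e_\theta\big].\tag{5}$$

Define the weights

$$m_\pm:=\min\{1,\max\{0,\mp5\sin\sigma\}\}.$$

At every point with $r>0$, at least one of them vanishes. Writing $v=\pm\sin\sigma$, we have $W_\pm'=1+2v-2v^2$. If $m_\pm<1$, then $v>-1/5$ and hence $W_\pm'\ge1/2$. Since $K\ge128$, (5) gives, for $i\in\{+,-\}$,

$$|\langle\nabla G_i,e_r\rangle|\le4Kb,\qquad|\langle\nabla G_i,e_\theta\rangle|\le3b,\qquad\langle\nabla G_i,e_r\rangle\le-\tfrac14Kb\ \text{ if }m_i<1.\tag{6}$$

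Thus at each such point at least one piece decreases steeply *away* from the solution. The noise will lower the other piece whenever it does not.

Let $r_\varepsilon:=\sqrt{\hat\varepsilon}/4$ and $\zeta:=\min\{1,\max\{0,2-r/r_\varepsilon\}\}$. For $r>0$, set

$$H_i:=(1-\zeta)G_i-\zeta\hat\varepsilon m_i,\qquad\tilde G_i:=H_i-\max H+\max G,$$

and let $\tilde G=0$ where $r=0$. The noisy data are

$$\tilde F:=\bar z+V\tilde G,\qquad\tilde F':=F'.\tag{7}$$

They are continuous on $\{r>0\}$, and $\operatorname{pred}_x(d)=\hat\omega(\tilde G)-\hat\omega(\tilde G+G'd)$.

**Lemma 3.2.** *The data (7) satisfy $\|\tilde F-F\|\le\varepsilon$ and $\tilde\phi=\phi$. If $m_i=0$, then $\tilde G_i\ge G_i$. For $0<r\le r_\varepsilon$,*

$$\tilde G_i=\max G-\hat\varepsilon m_i,\qquad\|\tilde G\|_\infty\le3\hat\varepsilon,\qquad\hat\omega(\tilde G)=\max G.\tag{8}$$

*Proof.* For $r\ge2r_\varepsilon$ we have $\tilde G=G$. Let $0<r\le2r_\varepsilon$. Then $a\le\hat\varepsilon/4$, so $|G_+-G_-|\le\hat\varepsilon$ and $|H_+-H_-|\le\hat\varepsilon$. Consequently,

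$$\tilde G_i-G_i=(\max G-G_i)-(\max H-H_i)$$

is a difference of two numbers in $[0,\hat\varepsilon]$. This proves the noise bound.

Next, $\|G\|_\infty\le2\hat\varepsilon$ and $\|\tilde G\|_\infty\le3\hat\varepsilon\le R$. Since $\max\tilde G=\max G$, (3) gives $\hat\omega(\tilde G)=\max G=\hat\omega(G)$.

If $m_i=0$, then $\max H-H_i\le(1-\zeta)(\max G-G_i)$, and so $\tilde G_i\ge G_i$. Finally, $r\le r_\varepsilon$ implies $\zeta=1$ and $\max H=0$, which gives (8). ∎

Both pieces decrease as one moves inward along the spirals $\sigma=\text{const}$. This bounds the criticality from below.

**Lemma 3.3.** *Let $t:=\min\{R/14,\ 1/(\gamma(K+1))\}$ and $M:=2(1+L^\omega)/t$. Then $\Psi_x(1)\ge t\,b(r)$ for all $x$. Moreover,*

$$C(\delta)\cup C_0(\delta)\subset\{x\mid r(x)<M\delta\}\qquad\text{if }\ \varepsilon\le\delta\le1/(2M).$$

*Proof.* Let $r>0$ and $d:=-t(e_r+Ke_\theta)$, so that $\|d\|_{\rm LP}\le1$. By (5),

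$$G+G'd=(a-t\lambda b)\,(W_+,W_-).$$

We also have $\hat\omega(G)\ge a$.

If $t\lambda b\le a$, convexity and $\hat\omega(0)=0$ give

$$\hat\omega(G)-\hat\omega(G+G'd)\ge\frac{t\lambda b}{a}\,\hat\omega(G)\ge tb.$$

If $t\lambda b>a$, the entries of $G+G'd$ lie in $[-14t,\ a-t\lambda b]$. Then (3) gives $\hat\omega(G+G'd)\le a-t\lambda b$, and the decrease is again at least $tb$.

Since $\tilde\phi=\phi$ and $\tilde F'=F'$, we have $\tilde\Psi_x(1)\ge\Psi_x(1)-L^\omega\varepsilon$. A point of $C(\delta)\cup C_0(\delta)$ therefore satisfies $b\le M\delta/2\le1/4$. Hence $r=b/(1-b)<M\delta$. ∎

For $n=2$, the origin is thus the only critical point. It is the global minimizer, and the level sets of $\phi$ are compact.

### 3.3 Bounds on the Model Decrease

The first bound rules out long steps toward the solution: they increase the model.

**Lemma 3.4.** *If $r=r(x)>0$ and $r(x+d)\le r/2$, then $\operatorname{pred}_x(d)\le-Ka(r)/16$.*

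*Proof.* The hypothesis implies $\langle d,e_r\rangle\le-r/2$ and $|\langle d,e_\theta\rangle|\le r/2$. Choose $i$ with $m_i=0$. By (3), (6), Lemma 3.2 and $br=a$,

$$\hat\omega(\tilde G+G'd)\ge\tilde G_i+\langle\nabla G_i,d\rangle\ge a+\tfrac18Ka-\tfrac32a.$$

On the other hand, $\hat\omega(\tilde G)=\hat\omega(G)\le7\Lambda a$. The claim follows from $7\Lambda+\frac12\le K/16$. ∎

Close to the solution, inward steps gain little, while the noisy model promises a large gain in the outward direction.

**Lemma 3.5.** *Let $0<r(x)\le r_\varepsilon$ and $d\in\mathbb R^n$.*

*(a) If $\langle d,e_r\rangle\le0$, then $\operatorname{pred}_x(d)\le3b\|Pd\|$.*

*(b) It holds that $\tilde\Psi_x(\|d\|_{\rm LP})\ge\min\{Kb\|d\|/(4\gamma^2),\ \hat\varepsilon/20\}$.*

*Proof.* (a) Choose $i$ with $m_i=0$. By (8), $\tilde G_i=\hat\omega(\tilde G)$. Hence (3) and (6) give

$$\operatorname{pred}_x(d)\le-\langle\nabla G_i,d\rangle\le3b\|Pd\|.$$

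(b) Let $h:=\min\{\|d\|/\gamma^2,\ \hat\varepsilon/(5Kb)\}$, so that $\|he_r\|_{\rm LP}\le\|d\|_{\rm LP}$. Consider $y:=\tilde G+hG'e_r$. By (6) and (8), $\|y\|_\infty\le4\hat\varepsilon\le R$, and therefore $\hat\omega(y)=\max y$.

If $m_i<1$, then $y_i\le\max G-Kbh/4$. If $m_i=1$, then

$$y_i\le\max G-\hat\varepsilon+4Kbh\le\max G-Kbh.$$

Thus $\operatorname{pred}_x(he_r)\ge Kbh/4$, which is the claimed bound. ∎

### 3.4 Non-convergence Theorem

**Theorem 3.6.** *Let $n\ge2$, and let $\omega$ satisfy Assumption 1 and not be a ridge function. Let $\mu\in(0,1]$ and $\beta\ge0$, with $\beta=0$ if $n>2$. Define $F$ by (4) with*

$$K>\max\{128\Lambda,\ 128\beta,\ 4\gamma^2(3+4\beta)/\mu\}.$$

*There is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$, the data (7), and*

$$s_\varepsilon:=\sqrt{\frac{\mu\hat\varepsilon}{160(3+4\beta)}}.$$

*(i) Every $(\mu,\beta)$-efficient step $d$ at any point $x$ satisfies $r(x+d)\ge\min\{r(x),s_\varepsilon\}$.*

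*(ii) No $(\mu,\beta)$-efficient run with $r(x_0)\ge s_\varepsilon$ has an iterate in $C(c\sqrt\varepsilon)\cup C_0(c\sqrt\varepsilon)$.*

*Proof.* Suppose that $d$ is efficient at $x$ and that $r(x+d)<\min\{r,s_\varepsilon\}$, where $r=r(x)$. Then $r>0$, $\langle d,e_r\rangle<0$ and $0<\|Pd\|\le2r$. Since $n=2$ or $\beta=0$, the last term in (2) equals $\beta\min\{1,\|Pd\|^2\}$. We distinguish two cases.

1. Let $r\ge2s_\varepsilon$. Since $a(r)\ge\frac12\min\{1,r^2\}$, (2) gives
$$\operatorname{pred}_x(d)\ge-\beta\min\{1,4r^2\}\ge-8\beta a(r).$$
This contradicts Lemma 3.4 because $K>128\beta$.

2. Let $r<2s_\varepsilon$. We have $2s_\varepsilon\le r_\varepsilon\le1$, so $b\ge r/2$ and $\|Pd\|\le4b$. Lemma 3.5 and (2) give
$$(3+4\beta)\,b\|Pd\|\ge\mu\min\Big\{\frac{Kb\|d\|}{4\gamma^2},\ \frac{\hat\varepsilon}{20}\Big\}.$$
By the choice of $K$, the left-hand side is strictly smaller than $\mu Kb\|d\|/(4\gamma^2)$. It is therefore at least $\mu\hat\varepsilon/20$. This contradicts
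$$b\|Pd\|\le2r^2<8s_\varepsilon^2=\frac{\mu\hat\varepsilon}{20(3+4\beta)}.$$

This proves (i). For (ii), let $c:=s_\varepsilon/(M\sqrt\varepsilon)$, which does not depend on $\varepsilon$. For small $\varepsilon$, Lemma 3.3 applies to $\delta=c\sqrt\varepsilon$ and places both critical regions in $\{r<s_\varepsilon\}$. By (i), the run never enters this set. ∎

**Remark 3.7.** The map (4) is $C^\infty$ on $\{r>0\}$, but only has a Lipschitz Jacobian at $r=0$. Given $s>0$, multiply $G$ by a smooth cutoff that vanishes for $r\le s/4$ and equals one for $r\ge s/2$, and switch off the noise for $r<s/2$. The resulting map is $C^\infty$, and its Lipschitz constants are bounded independently of $s$ (Appendix B). With $s=s_\varepsilon$, statement (ii) remains true because the run stays where nothing has changed. The same applies to Theorem 4.3 and Corollary 4.4 with $s=M\delta$. The price is that $F$ now depends on the noise level.

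**Interpretation of Theorem 3.6.** The theorem concerns the points that can be reached at all. It therefore holds for every acceptance test and every radius rule that produce efficient steps, including rules that know $F$. More accurate objective values cannot help, because $\tilde\phi=\phi$.

By Lemma 2.2(d), the theorem applies in the plane to the algorithm of [13] with bounded $B_k$ and any $\vartheta$, provided that the LP radius tracks the step length. It also applies if $B_k=0$ and the ratio $\Delta_k^{\rm LP}/\Delta_k$ is constant. The update rules of [13] permit a sufficiently large constant ratio: shrink both radii by their factor $\kappa_u$ whenever $\Delta_k$ must decrease, and keep both otherwise. Hence the exponent $1/2$ in [13, Theorem 3.14] cannot be improved without restricting the choices that the algorithm leaves open.

For the penalty function $\omega(z)=z_1+\nu|z_2|$, one equality constraint suffices. Here one may take $\hat\omega=\max$, and the example becomes

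$$\min_{x\in\mathbb R^2}\ a(r)\big(4+\tfrac12\sin2\sigma\big)\quad\text{s.t.}\quad\tfrac2\nu\,a(r)\cos\sigma=0.$$

The feasible set consists of two logarithmic spirals and the origin. The constraint gradient vanishes at the solution. The convergence theorem of [13] allows this, but our example says nothing about problems that satisfy a constraint qualification.

Finally, $K$ is chosen after $\beta$. In Lemma 2.2(c) and (d), the bound on $\|B_k\|$ must therefore be fixed before the example.

## 4 Passing the Barrier

We now show that Theorem 3.6 is sharp, and we determine how far a method must depart from efficient steps to do better.

### 4.1 Damped LP Steps

Fix $\alpha,\Delta\in(0,1]$ and consider the iteration

$$x_{k+1}=x_k+\alpha d_k,\qquad d_k\in\operatorname*{arg\,min}_{\|d\|_{\rm LP}\le\Delta}\tilde\ell_{x_k}(d).\tag{9}$$

The following estimate adapts the analysis of [20, 7].

**Proposition 4.1.** *Under Assumptions 1 to 3, the iterates (9) satisfy, for all $N\ge1$,*

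$$\frac1N\sum_{k<N}\max\{\Psi_{x_k}(1),\tilde\Psi_{x_k}(1)\}\le\frac{\phi(x_0)-\inf\phi}{N\alpha\Delta}+2L^\omega\Big(\frac\varepsilon\Delta+\gamma\varepsilon'\Big)+\frac12L^\omega L^{F'}\gamma^2\alpha\Delta.$$

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *Let Assumptions 1 to 3 hold, let $\varepsilon'=0$ and $0<\varepsilon\le\delta\le\sqrt\varepsilon$, and set $M':=1+2L^\omega+\frac12L^\omega L^{F'}\gamma^2$. Run (9) with $\Delta=\varepsilon/\delta$ and $\alpha=\delta^2/\varepsilon$.*

*(i) Infinitely many iterates lie in $C(M'\delta)\cap C_0(M'\delta)$.*

*(ii) For $\delta=\sqrt\varepsilon$, the run is $(1,0)$-efficient.*

*(iii) If $n=1$ or $\omega$ is a ridge function, the $d_k$ can be chosen so that the run is $(1,0)$-efficient for $\delta=\varepsilon$ as well.*

*Proof.* The bound of Proposition 4.1 is at most $M'\delta$ once $N\ge(\phi(x_0)-\inf\phi)/\delta^2$. Applying this from any iterate onward proves (i). In (ii) we have $\alpha=1$, so Lemma 2.2(a) applies.

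In (iii) we have $\Delta=1$, and $\tilde\ell_x(d)$ depends only on $\langle g,d\rangle$ for some vector $g$. Let $u$ maximize $\langle g,u\rangle$ subject to $\|u\|_{\rm LP}=1$. Every $d$ then has the same model value as some $tu$ with $|t|\le\|d\|_{\rm LP}$.

Choose $d_k=t^*u$, where $t^*$ minimizes the convex function $t\mapsto\tilde\ell_{x_k}(tu)$ on $[-1,1]$. By convexity, $\alpha t^*$ minimizes this function subject to $|t|\le\alpha|t^*|$. Hence $\alpha d_k$ solves the LP with radius $\|\alpha d_k\|_{\rm LP}$. ∎

Together with Theorem 3.6, this classifies the worst case for efficient steps with exact Jacobians. The best attainable level is $O(\varepsilon)$ if $n=1$ or $\omega$ is a ridge function. In all other cases it is of exact order $\sqrt\varepsilon$.

The next result shows that both parameter choices in Corollary 4.2 are forced, up to constants.

**Theorem 4.3.** *Consider the setting of Theorem 3.6 with $\beta=0$, and let $\varepsilon\le\delta\le c\sqrt\varepsilon$. Let $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\in[0,1]$, each $d_k$ is $(\mu,0)$-efficient at $x_k$, and $r(x_0)\ge M\delta$. If some iterate lies in $C(\delta)\cup C_0(\delta)$, then there is an index $k$ with*

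$$\|d_k\|\ge\frac{\mu}{120M}\,\frac{\hat\varepsilon}{\delta},\qquad0<\alpha_k\le\frac{360M^2}{\mu}\,\frac{\delta^2}{\hat\varepsilon},\qquad\operatorname{pred}_{x_k}(d_k)\le6M\delta\|d_k\|.$$

*Proof.* Let $s:=M\delta\le s_\varepsilon$. By Lemma 3.3, there is $k$ with $r(x_{k+1})<s\le r(x_k)$. For this index, $\alpha_k>0$ and $\langle d_k,e_r\rangle<0$.

By (1) and (2), $\operatorname{pred}_{x_k}(\alpha_kd_k)\ge0$. Lemma 3.4 thus forces $r(x_k)<2s\le r_\varepsilon$. Now Lemma 3.5 and (2) give

$$3b\|Pd_k\|\ge\operatorname{pred}_{x_k}(d_k)\ge\mu\min\Big\{\frac{Kb\|d_k\|}{4\gamma^2},\ \frac{\hat\varepsilon}{20}\Big\}.$$

Since $K>12\gamma^2/\mu$, it follows that $3b\|Pd_k\|\ge\mu\hat\varepsilon/20$. With $b<2s$, we obtain $\|Pd_k\|\ge\mu\hat\varepsilon/(120s)$ and the bound on the predicted decrease. The bound on $\alpha_k$ follows from $\alpha_k\|Pd_k\|\le r(x_k)+r(x_{k+1})\le3s$. ∎

In particular, this covers the algorithm of [13] with $d_k=\alpha_kd_k^{\rm LP}$, arbitrary matrices $B_k$ and arbitrary radii. To go well below the order $\sqrt\varepsilon$, it must combine an LP radius much larger than $\sqrt\varepsilon$ with a step much shorter than the LP step.

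A line search along a regularized step cannot do this, because near the solution such a step is too short.

**Corollary 4.4.** *Fix $0<\beta_0\le\beta_1$, and consider the setting of Theorem 3.6 with $\mu=\gamma^{-2}\sqrt{\beta_0/\beta_1}$ and $\beta=0$. There is $c'>0$ such that the following holds for all sufficiently small $\varepsilon$. If $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\in[0,1]$, $d_k$ as in Lemma 2.2(b), and $r(x_0)\ge s_\varepsilon$, then no iterate lies in $C(c'\sqrt\varepsilon)\cup C_0(c'\sqrt\varepsilon)$.*

*Proof.* Otherwise, apply Theorem 4.3 with $\delta=c'\sqrt\varepsilon$ and $c'\le c$. Comparing $d_k$ with the zero step gives $\frac12\beta_0\|d_k\|^2\le\operatorname{pred}_{x_k}(d_k)$. Hence

$$\frac{\mu\hat\varepsilon}{120M\delta}\le\|d_k\|\le\frac{12M\delta}{\beta_0},$$

which is false if $c'$ is small enough. ∎

### 4.2 Algorithms with Local Model Information

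One might try to avoid large LP radii by combining many small subproblems, as bundle and sampling methods do. We show that this fails in high dimension. In this subsection, $\|\cdot\|_{\rm LP}=\|\cdot\|_\infty$.

We call an algorithm *$\Delta$-local* if a query at $x$ gives it only the vector $\tilde F(x)$ and the restriction of $\tilde\ell_x$ to $\{\|d\|_\infty\le\Delta\}$. It may be randomized and have unlimited memory. It may make any finite number of queries at arbitrary points before it names each iterate.

**Theorem 4.5.** *Let $\omega$ satisfy Assumption 1 and not be a ridge function. There are $c,L>0$, depending only on $\omega$, with the following property. Let $n\ge2$, $N\ge1$, $\varepsilon\in(0,1]$, $\Delta>0$ and*

$$0<\delta\le c\min\{\sqrt\varepsilon,\ \varepsilon/\Delta\}.$$

*For every $\Delta$-local algorithm there is a $C^\infty$ map $F$ with $L^F,L^{F'}\le L$ and $\sup\phi-\inf\phi\le1$, together with data of noise levels $\varepsilon$ and $\varepsilon'=0$, such that*

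$$\mathbb P\big(\text{one of the first }N\text{ iterates lies in }C(\delta)\cup C_0(\delta)\big)\le Ne^{-(n-1)/4}.$$

*Proof.* Let $I:=(-1,1)+2\pi\mathbb Z$. Fix smooth $2\pi$-periodic functions $w$ and $\chi$ such that

- $w'=1$ outside $I$;
- $0\le\chi\le1$, with $\chi=1$ on $I$ and $\chi=0$ wherever $\cos\le0$.

Let $A\ge1$ bound $|w|,|w'|,|w''|,|\chi'|$ and $|\chi''|$. Write $x=(v,y)\in\mathbb R\times\mathbb R^{n-1}$. For $\xi\in[0,2\pi)^{n-1}$, define

$$h(y):=\frac1{2A(n-1)}\sum_j\cos(y_j+\xi_j),\qquad g(v,y):=w(v)+\chi(v)h(y).$$

With the notation of Section 3.1, set

$$D:=\tfrac12\min\{\hat\varepsilon,R\},\qquad s:=\min\Big\{\sqrt{\frac D{2A}},\ \frac D{3A\Delta}\Big\}.$$

The instance is $F:=\bar z+V(G_+,G_-)$, where

$$G_+(x):=s^2g(v/s,\ y/s),\qquad G_-(x):=s^2g(v/s+\pi,\ y/s).$$

Direct differentiation gives $|G_\pm|\le2As^2\le D$, $\|\nabla G_\pm\|_1\le2As$ and $\|\nabla^2G_\pm\|\le3A$. Since $s\le1$ and $2D\le R\le1$, the bounds on $F$ and $\phi$ follow.

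*The answers do not depend on $\xi$.* Let $i=-$ if $\cos(v/s)\ge0$ and $i=+$ otherwise, and let $j$ be the other index. At the argument of $G_i$ we have $\chi=\chi'=0$ and $w'=1$. Hence $\nabla G_i(x)=(s,0,\dots,0)$.

Set $\tilde G_i:=0$ and $\tilde G_j:=-D$, and define the data by (7). The error per entry is at most $2D\le\hat\varepsilon$. For $\|d\|_\infty\le\Delta$, we have $\|\tilde G+G'd\|_\infty\le2D\le R$ and

$$\tilde G_j+\langle\nabla G_j,d\rangle\le-D+2As\Delta\le-s\Delta\le\langle\nabla G_i,d\rangle.$$

By (3), $\tilde\ell_x(d)=\omega(\bar z)+sd_1$ on this ball, where $d_1$ is the first entry of $d$. Neither this function nor $\tilde F(x)$ depends on $\xi$.

*A fixed point is rarely critical.* Draw $\xi$ uniformly and fix $x$. The numbers $|\sin(y_j/s+\xi_j)|$ are independent, lie in $[0,1]$ and have mean $2/\pi$. By Hoeffding's inequality [11], their average is below $1/4$ with probability at most

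$$e^{-2(n-1)(2/\pi-1/4)^2}\le e^{-(n-1)/4}.$$

Outside this event, $\|\nabla h(y/s)\|_1\ge1/(8A)$. Let $u:=-\big(1/(16A^2),\ \operatorname{sign}\nabla h(y/s)\big)$. For either piece, with all functions evaluated at its own argument,

$$\frac1s\langle\nabla G_\pm,u\rangle=-\frac{w'+\chi'h}{16A^2}-\chi\|\nabla h\|_1\le-\frac1{32A^2}.$$

Indeed, outside $I$ we have $w'=1$ and $|\chi'h|\le1/2$. On $I$ we have $\chi=1$ and $\chi'=0$, so the expression is at most $1/(16A)-1/(8A)$.

The step $d:=Ru/(4A)$ satisfies $\|d\|_\infty\le1$ and $\|G'd\|_\infty\le R/2$. Since $\|G\|_\infty,\|\tilde G\|_\infty\le R/2$, (3) applies to both models and gives

$$\min\{\Psi_x(1),\tilde\Psi_x(1)\}\ge\frac{Rs}{128A^3}.$$

For $\varepsilon\le1$, $D$ is at least a constant multiple of $\varepsilon$. The right-hand side therefore exceeds $\delta$ if $c$ is small enough.

The iterates are independent of $\xi$, so a union bound proves the probability estimate on average over $\xi$. It then holds for at least one fixed $\xi$. ∎

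The threshold $\varepsilon/\delta$ is again sharp. Let $\varepsilon\le\delta\le\sqrt\varepsilon$ and $\varepsilon'=0$. Iteration (9) with $\Delta=\varepsilon/\delta$ and $\alpha=\delta^2/(n\varepsilon)$ is $\Delta$-local. By Proposition 4.1 with $\gamma=\sqrt n$, it reaches a level $O(\delta)$ within $O(n\delta^{-2})$ iterations, with constants that do not depend on $n$.

## 5 Conclusion

For polyhedral outer functions other than ridge functions, the square root in the critical region of undamped SLP does not come from the stabilization alone. In two or more variables, noise that only moves the kinks of the model can make the solution unreachable for all efficient steps. The remedy is to keep the LP radius large and the step short. The algorithm of [13] has two separate radii and can represent such steps, and Theorem 4.3 quantifies how far apart the two lengths must be. This should be weighed against the use of the LP radius for active-set identification; see [9] for identification under noise.

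Several questions remain open. We have not determined the best dependence of the barrier on $\mu$. Our $C^\infty$ examples depend on the noise level, and we do not know the worst exponent for a fixed analytic map. We also make no claim about independent random noise, which can be averaged.

## A Proofs

*Proof of Lemma 2.2.* (a) The ball $\{|\cdot|\le|d|\}$ is feasible and contains the LP ball of radius $(c_1/c_2)\|d\|_{\rm LP}$. The claim follows from (1).

(b) The step minimizes $\tilde\ell_x$ over the ball of radius $|d|$ in the norm $|v|:=\langle v,Bv\rangle^{1/2}$. Apply (a) with $c_1=\sqrt{\beta_0}/\gamma$ and $c_2=\sqrt{\beta_1}\gamma$.

(c) Every $d'$ with $\|d'\|_{\rm LP}\le\|d\|_{\rm LP}$ is feasible and satisfies $\|d'\|\le\gamma^2\|d\|$. Thus

$$\operatorname{pred}_x(d)\ge\operatorname{pred}_x(d')-\beta_1\gamma^4\|d\|^2.$$

Maximize over $d'$. Since $\|d\|\le\gamma\Delta^{\rm LP}_{\max}$, the term $\|d\|^2$ is at most a constant multiple of $\min\{1,\|d\|^2\}$.

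(d) Let $S:=\tilde\Psi_{x_k}(\Delta_k^{\rm LP})$. By (1), $\tilde\Psi_{x_k}(\|d_k\|_{\rm LP})\le\Gamma S$. Steps 2 and 3 of the algorithm, together with (1), give

$$\operatorname{pred}_{x_k}(d_k)\ge\eta\alpha_kS-\tfrac12\beta_1\|d_k\|^2.\tag{10}$$

Set $\mu:=\eta/(\gamma\Gamma)^2$. If $\alpha_k\ge1/(\gamma^2\Gamma)$, then $\eta\alpha_kS\ge\mu\tilde\Psi_{x_k}(\|d_k\|_{\rm LP})$.

Otherwise, the hypothesis gives $\Delta_k^{\rm LP}\le\Gamma\|d_k\|_{\rm LP}\le\Gamma\gamma\|d_k\|$. Since $\|d_k\|\le\Delta_k$ and $\|d_k^{\rm LP}\|\le\gamma\Delta_k^{\rm LP}$, the line search started from a value of at least $1/(\gamma^2\Gamma)$. It has therefore rejected $\alpha':=\alpha_k/\tau\le1$, which implies

$$(1-\eta)\alpha'S\le\tfrac12\beta_1\alpha'^2\gamma^2(\Delta_k^{\rm LP})^2.$$

Hence

$$\mu\tilde\Psi_{x_k}(\|d_k\|_{\rm LP})\le\mu\Gamma S\le\frac{\eta\beta_1\gamma^2\Gamma}{2(1-\eta)}\|d_k\|^2.$$

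In both cases, (10) yields $\operatorname{pred}_{x_k}(d_k)\ge\mu\tilde\Psi_{x_k}(\|d_k\|_{\rm LP})-\beta'\|d_k\|^2$ with $\beta'$ proportional to $\beta_1$. We conclude as in (c), using $\|d_k\|\le\gamma\Gamma\Delta^{\rm LP}_{\max}$. ∎

*Proof of Lemma 3.1.* Write $\omega$ as a maximum of finitely many affine functions, and let $Q$ be the convex hull of their slopes. Since $\omega$ is not a ridge function, the linear span of $Q$ has dimension at least two.

For $u\in Q$, the polyhedral function $\omega-\langle u,\cdot\rangle$ is bounded below and so attains its minimum. Thus the finitely many polytopes $\partial\omega(z)$ cover $Q$. One of them, $Q_0=\partial\omega(z_0)$, must have the same affine hull as $Q$.

Choose a vertex $u\ne0$ of $Q_0$. The edges at $u$ generate the tangent cone of $Q_0$ at $u$, and $Q_0\not\subset\mathbb Ru$. Hence there is an edge $[u,u']$ with $u$ and $u'$ linearly independent. Let $v$ be a vector whose maximizers over $Q_0$ form this edge. For small $t>0$, the point $\bar z:=z_0+tv$ has $\partial\omega(\bar z)=[u,u']$. Consequently,

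$$\omega(\bar z+z)-\omega(\bar z)\ge\max\{\langle u,z\rangle,\langle u',z\rangle\},$$

with equality for small $z$. Choose $V$ with $u^{\rm T}V=(1,0)$ and $u'^{\rm T}V=(0,1)$. The upper bound in (3) follows from the Lipschitz continuity of $\omega$. ∎

*Proof of Proposition 4.1.* On the LP trust region, $|\ell_{x_k}-\tilde\ell_{x_k}|\le E:=L^\omega(\varepsilon+\gamma\Delta\varepsilon')$. The optimality of $d_k$ and (1) give

$$\phi(x_k)-\ell_{x_k}(d_k)\ge\max\{\Psi_{x_k}(\Delta),\tilde\Psi_{x_k}(\Delta)\}-2E\ge\Delta\max\{\Psi_{x_k}(1),\tilde\Psi_{x_k}(1)\}-2E.$$

By Assumptions 1 and 2 and the convexity of $\ell_{x_k}$,

$$\phi(x_{k+1})\le\phi(x_k)-\alpha\big[\phi(x_k)-\ell_{x_k}(d_k)\big]+\tfrac12L^\omega L^{F'}\gamma^2\alpha^2\Delta^2.$$

Sum over $k<N$ and divide by $N\alpha\Delta$. ∎

## B Estimations

**Lipschitz constants of the spiral example.** Let $\kappa:=\sqrt{K^2+1}$. Locally, $\sigma$ is the imaginary part of $(1-\mathrm iK)\log(re^{\mathrm i\theta})$. Hence $\|\nabla\sigma\|=\kappa/r$ and $\|\nabla^2\sigma\|=\kappa/r^2$. As a function of $x$, $a(r)$ has a gradient of norm at most $2b$ and a Hessian of norm at most $2$. With $|W_\pm''|\le4$ and $K\ge128$, the product rule gives, for $r>0$,

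$$\|\nabla G_\pm\|\le4Kb,\qquad\|\nabla^2G_\pm\|\le14+15\kappa+4\kappa^2\le5K^2.$$

Since $|G_\pm|\le7r^2$, the gradient exists, vanishes and is continuous at $r=0$. It is $5K^2$-Lipschitz on every segment that avoids $\{r=0\}$, and by continuity on all segments. This proves Assumption 2.

**The cutoff.** In Remark 3.7, take the cutoff to be a fixed smooth function of $r/s$ with values in $[0,1]$. Its first and second derivatives are $O(1/s)$ and $O(1/s^2)$, and they are supported in $s/4\le r\le s/2$. On this set, $|G_\pm|\le7s^2$ and $\|\nabla G_\pm\|\le4Ks$. The product rule therefore bounds the second derivatives of the modified map independently of $s$, and likewise the first derivatives for the values $s\le1$ that we use.
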